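# Which Cones Are Cones of Semicontinuity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cone of semicontinuity of a vector-valued mapping, introduced by Kogut, Manzo and Nechay, consists of the weights whose weighted sum is weakly lower semicontinuous. We ask which cones arise in this way from arbitrary mappings of weakly closed subsets of a Banach space $X$ into $\mathbb R^n$. If $X$ is separable, reflexive and infinite-dimensional, they are exactly the countable intersections of convex $F_\sigma$ cones of weights. For $n\ge 6$ this property characterizes such spaces. We also give exact descriptions for separable non-reflexive spaces and for reflexive spaces of density at least the continuum. For $n\ge3$, all the cones are Borel if and only if $X$ is separable and reflexive. For $n\ge 2$, bounded mappings give exactly the closed convex cones of weights, and the construction disproves a conjecture of the same authors.

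**Key words.** Vector optimization, weighted sum, cone of semicontinuity, convex Borel set, reflexive space.

## 1. Introduction

This paper describes the sets of weights for which the weighted sum method produces a lower semicontinuous scalar problem. Let $X_\partial$ be a weakly closed subset of a Banach space $X$, let $f:X_\partial\to V^*$ be an objective mapping, and let $K\subset V$ be the cone of weights. The method replaces $f$ by the functions $f_\lambda=\langle f(\cdot),\lambda\rangle$, $\lambda\in K$.

One usually looks for hypotheses under which all these functions are lower semicontinuous (see, for example, [6]). Kogut, Manzo and Nechay [9] worked with a weaker hypothesis, under which only some of them are. They therefore introduced the cone of semicontinuity
$$K_f^\sigma=\{\lambda\in K:\ f_\lambda \text{ is weakly lower semicontinuous on } X_\partial\}.\tag{1.1}$$
They showed that it can be trivial for an unbounded mapping, and conjectured that this cannot happen for the bounded mappings of their class.

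The set (1.1) is clearly a convex cone. We ask which convex cones occur. This question does not seem to have been considered before. For bounded mappings the answer is elementary: if $\dim V\ge2$, exactly the closed ones occur, and the conjecture is false (Theorem 1).

For arbitrary mappings into $\mathbb R^n$ the answer depends on $X$. Our main result, Theorem 2, gives it for every $n$ in three cases.

- If $X$ is separable, reflexive and infinite-dimensional, one obtains the countable intersections of convex $F_\sigma$ subcones of $K$.
- If $X$ is separable and non-reflexive, one obtains the cones built by a convex version of the co-Souslin operation.
- If $X$ is reflexive and of density at least $\mathfrak c$, the cones are characterized by a closedness condition along segments.

No regularity of $f$ is assumed. Theorem 3 determines, for all $X$ and all separable $V$, when every cone of semicontinuity is Borel. Theorem 4 shows that for $n\geq 6$ the first description fails for sequential semicontinuity, and hence for finite-dimensional $X$. In the sequential setting we obtain a full description only for $n\le3$.

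The closest earlier results belong to descriptive set theory. Hahn and Sierpiński identified the convergence sets of sequences of continuous functions with the $F_{\sigma\delta}$ sets [12]; their construction is used in Proposition 4. Preiss [10], answering a question of Klee, showed that every convex Borel set in $\mathbb R^n$ is generated from closed convex sets by countable increasing unions and decreasing intersections. Our first class is the second level of that hierarchy. Holický and Keleti [7] used convex $G_\delta$ sets to encode Borel sets of high class, as we do in Example 3. The proof of Theorem 4 adapts to cones the idea behind Bíró's theorem that a group generated by an uncountable Kronecker set is not characterized by a sequence of characters [3] (see also [4]).

## 2. Notation and Preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space with weak topology $\sigma$ and closed unit ball $B_X$, and $X_\partial$ is a non-empty weakly closed subset of $X$. The space $V\ne\{0\}$ is a separable Banach space, and $Y=V^*$ carries the weak-$*$ topology $\tau$.

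All cones contain $0$, and $C^*$ is the dual cone of $C$. We fix a closed convex pointed cone $K\subset V$ with dense linear span, and order $Y$ by $\Lambda=K^*$. We write "lsc" for "lower semicontinuous", and $\mathbb N=\{1,2,\dots\}$. For a finite word $s$ over $\mathbb N$, the set $N_s\subset\mathbb N^{\mathbb N}$ consists of the sequences that begin with $s$.

**Definition 1.** $\operatorname{Sc}(X,K)$ is the family of the cones (1.1), taken over all $X_\partial\subset X$ and all mappings $f:X_\partial\to Y$.

**Example 1.** Fix $u\in X\setminus\{0\}$ and vectors $y_{m,k}\in Y$, $m,k\in\mathbb N$. Put $f(mu)=0$ and $f((m+2^{-k})u)=y_{m,k}$. The domain is weakly closed, and
$$K_f^\sigma=\{\lambda\in K:\ \liminf_{k}\langle y_{m,k},\lambda\rangle\ge0\ \text{ for all } m\}.\tag{2.1}$$

In the rest of this section $V=Y=\mathbb R^n$. Fix $e$ with $\langle e,\lambda\rangle\ge|\lambda|$ on $K$, and put
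$$\Delta=\{\lambda\in K:\langle e,\lambda\rangle=1\}.$$
Convex subcones of $K$ correspond to convex subsets of the compact set $\Delta$. Every affine function on $\Delta$ has the form $\langle y,\cdot\rangle$.

Convex hulls of compact subsets of $\Delta$ are compact. Hence the convex hull of a closed subcone of $K$ is closed, and every convex $F_\sigma$ subcone of $K$ is the union of an increasing sequence of closed convex cones.

**Definition 2.** A convex cone $C$ is *segmentally closed* in a convex cone $B\supset C$ if, for every segment $[\mu,\nu]\subset B$, the set $C\cap(\mu,\nu)$ is relatively closed in the open segment $(\mu,\nu)$.

**Definition 3.** Let $C\subset K$ be a convex cone.

1. $C\in\mathcal C_\delta(K)$ if $C$ is a countable intersection of convex $F_\sigma$ subcones of $K$.
2. $C\in\mathcal C_{\rm S}(K)$ if
$$C=\bigcap_{\alpha\in\mathbb N^{\mathbb N}}\ \bigcup_{k}C_{(\alpha_1,\dots,\alpha_k)},\tag{2.2}$$
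where the $C_s$ are closed convex subcones of $K$ and $C_s\subset C_t$ whenever $t$ extends $s$. We put $C_\emptyset=\{0\}$.
3. $C\in\mathcal C_{\rm seg}(K)$ if $C=\bigcap_{m\in\mathbb N} C_m$, where each $C_m$ is a convex cone that is segmentally closed in some convex $F_\sigma$ cone $B_m\subset K$.

Each class is closed under countable intersections; in (2.2) the first letter can be used to select one of countably many schemes. The first class is contained in the other two.

We shall use the following standard fact twice.

**Lemma 1.** *Let $D\subset\Delta$ be compact and convex, let $\psi:D\to\mathbb R$ be continuous, and let $\lambda\in D$. Suppose that $\sum\theta_i\psi(\mu_i)<h$ whenever $\lambda=\sum\theta_i\mu_i$ is a convex combination of points of $D$. Then there is $y$ with $\langle y,\cdot\rangle\ge\psi$ on $D$ and $\langle y,\lambda\rangle<h$.*

*Proof.* The convex hull of the graph of $\psi$ is compact and misses the ray $\{\lambda\}\times[h,\infty)$. Separate the two sets strictly. Both contain points over $\lambda$, so the separating hyperplane is the graph of an affine function, which has the required properties. ∎

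## 3. Cones of semicontinuity of bounded mappings

The hypothesis used in [9] is $(\Lambda,\sigma\times\tau)$-lower semicontinuity [9, Definition 7]. We need only two facts about it. It holds at $x$ if $f$ is sequentially $\sigma$-$\tau$ continuous at $x$. It also holds at $x$ if $f(x)$ is a minimal element of $\operatorname{cl}_\tau f(X_\partial)$ [9, Proposition 2].

**Theorem 1.** *If $f$ is norm bounded, then $K_f^\sigma$ is closed. Conversely, let $\dim V\ge2$. Then every closed convex cone $C\subset K$ equals $K_f^\sigma$ for some bounded $(\Lambda,\sigma\times\tau)$-lsc mapping on a norm compact subset of $X$.*

*Proof.* The first assertion holds because uniform limits of lsc functions are lsc. For the second, $f=0$ gives $C=K$, so let $C\ne K$.

For each $\lambda\in K\setminus C$ there is $y\in C^*\setminus(-\Lambda)$ with $\langle y,\lambda\rangle<0$. If $C=\{0\}$, take $\mu\in K$ not proportional to $\lambda$, and choose $y$ negative at $\lambda$ and positive at $\mu$. Otherwise, take an element of $C^*$ that is negative at $\lambda$. Add to it a small element of $\Lambda$ that is positive at some point of $C$; such an element exists because $K$ is closed and pointed.

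By the Lindelöf property, countably many such vectors $y_m$ suffice for all $\lambda\in K\setminus C$. Rescale them so that $\|y_m\|\le1/m$. Fix $u\in X\setminus\{0\}$, put $f(0)=0$, and let the sequence $f(2^{-k}u)$ list each $y_m$ infinitely often. Then $K_f^\sigma=C$. The image of $f$ is norm compact and has $0$ as a minimal element. All non-zero points of the domain are isolated, so $f$ is $(\Lambda,\sigma\times\tau)$-lsc. ∎

**Example 2.** Let $K=\Lambda=\mathbb R^2_+$ and $f(0)=0$, and let $f(2^{-k})$ alternate between $(1,-2)$ and $(-2,1)$. All three values are minimal, so $f$ is $(\Lambda,\sigma\times\tau)$-lsc. A weight in $K_f^\sigma$ satisfies $\lambda_1\ge2\lambda_2$ and $\lambda_2\ge2\lambda_1$, so $K_f^\sigma=\{0\}$. This refutes the conjecture stated after Corollary 2 of [9].

## 4. Cones of semicontinuity for finitely many criteria and their description

In this section $V=Y=\mathbb R^n$. We begin with the necessary conditions.

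Fix $f:X_\partial\to\mathbb R^n$. For $F\subset X_\partial$ and $y\in\mathbb R^n$, let $B(F,y)$ be the set of $\lambda\in K$ such that
$$f_\lambda\ge\langle y,\lambda\rangle\quad\text{on }(F+U)\cap X_\partial$$
for some weak neighborhood $U$ of zero. Let $D_r(F,y)$ be the set of those $\lambda$ for which one can take
$$U=\{x:\max_{i\le r}|x_i^*(x)|<1\},\qquad \|x_1^*\|,\dots,\|x_r^*\|\le r .$$

**Lemma 2.** *The cones $\operatorname{conv}D_r(F,y)$ are closed and increase to $B(F,y)$. If $F$ is weakly compact and non-empty, then $B(F,y)=\bigcap_{x\in F}B(\{x\},y)$.*

*Proof.* For fixed $x\in F$ and $x'\in X_\partial$, the condition
$$\max_i|x_i^*(x'-x)|\ge1\quad\text{or}\quad\langle f(x')-y,\lambda\rangle\ge0$$
defines a closed subset of $K\times(rB_{X^*},w^*)^r$. The cone $D_r(F,y)$ is the projection of the intersection of these sets along a compact factor. So it is closed, and its convex hull is closed too.

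The set $B(F,y)$ is convex and is the union of the $D_r(F,y)$. This proves the first assertion. The second holds because every weakly open set containing a weakly compact set $F$ contains a set $F+U$. ∎

**Lemma 3.** *Let $X$ be separable and let $K_f^\sigma$ span $\mathbb R^n$. Then the preimage under $f$ of every open set is a countable union of bounded weakly closed sets.*

*Proof.* Choose a basis $\lambda_1,\dots,\lambda_n$ in $K_f^\sigma$. An open set is a countable union of boxes $\{y:p_i<\langle y,\lambda_i\rangle\le q_i,\ i\le n\}$. The preimage of a box is the intersection of a weakly closed set and a weakly open set. The latter is norm open, so it is a countable union of closed balls. ∎

**Proposition 1.** *Let $C\in\operatorname{Sc}(X,K)$.*

*(a) If $X$ is separable and reflexive, then $C\in\mathcal C_\delta(K)$.*

*(b) If $X$ is separable, then $C\in\mathcal C_{\rm S}(K)$.*

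*(c) If $X$ is reflexive, then $C\in\mathcal C_{\rm seg}(K)$.*

*Proof.* Let $C=K_f^\sigma$; the case $C=\{0\}$ is trivial. Replace $\mathbb R^n$ by $E=\operatorname{span}C$, $K$ by $K\cap E$, and $f$ by its orthogonal projection onto $E$. This does not change $C$, so we may assume that $C$ spans $\mathbb R^n$.

Let $X$ be separable. For each $y\in\mathbb Q^n$, decompose $f^{-1}(y+\operatorname{int}\Lambda)$ as in Lemma 3. We obtain a sequence of pairs $(F_m,y_m)$, where $F_m$ is non-empty, bounded and weakly closed. We claim that
$$C=\bigcap_m\ \bigcap_{x\in F_m}B(\{x\},y_m).\tag{4.1}$$
If $0\ne\lambda\in C$ and $x\in F_m$, then $f_\lambda(x)>\langle y_m,\lambda\rangle$, and this inequality persists near $x$. Conversely, each $x\in X_\partial$ lies in sets $F_m$ with $y_m$ arbitrarily close to $f(x)$. So $f_\lambda$ is lsc at $x$ for every $\lambda$ in the right-hand side.

(a) The sets $F_m$ are weakly compact. By Lemma 2, $C=\bigcap_mB(F_m,y_m)\in\mathcal C_\delta(K)$.

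(b) Each $F_m$ is a Polish space in the norm topology, so there is a norm continuous surjection $\pi_m:\mathbb N^{\mathbb N}\to F_m$. Put
$$C_{(m,s)}=\operatorname{conv}D_{|s|+1}(\pi_m(N_s),y_m).$$
These cones are closed and grow when $s$ is extended. Doubling the functionals shows that $D_r(\{x\},y)\subset D_{2r}(F,y)$ if $F$ lies in the ball of radius $1/(2r)$ about $x$. Hence the union of the cones along a sequence $(m,\beta)$ is $B(\{\pi_m(\beta)\},y_m)$. Thus (4.1) has the form (2.2).

(c) The sets $X_m=X_\partial\cap mB_X$ are weakly compact. Let $C_m$ be the convex cone of $\lambda\in K$ for which $f_\lambda:X_\partial\to\mathbb R$ is lsc at every point of $X_m$. Put $B_m=\bigcup_jB(X_m,-je)$. Then $C=\bigcap_mC_m$, the cone $B_m$ is convex and $F_\sigma$, and $C_m\subset B_m$ by compactness.

Let $[\mu,\nu]\subset B_m$, and let $\lambda\in(\mu,\nu)$ be a limit of points $\lambda_k\in C_m\cap(\mu,\nu)$. Passing to a subsequence and interchanging $\mu,\nu$ if necessary, write $\lambda=(1-t_k)\lambda_k+t_k\nu$ with $0\le t_k\to0$. For $x\in X_m$,
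$$\liminf_{x'\to x}\,(f_\lambda(x')-f_\lambda(x))\ \ge\ t_k\liminf_{x'\to x}\,(f_\nu(x')-f_\nu(x)),$$
where $x'=x$ is allowed. The last lower limit is finite because $\nu\in B_m$. Letting $k\to\infty$ gives $\lambda\in C_m$. ∎

For the converse we need a separation result and a suitable admissible set.

**Lemma 4.** *Let $B\subset K$ be the union of an increasing sequence of closed convex cones $B^N$. Let $C$ be segmentally closed in $B$, and let $\lambda\in\Delta\cap(B\setminus C)$. Then there are $y_N\in(B^N)^*-e$ such that*
$$\limsup_N\langle y_N,\lambda\rangle<0,\qquad \liminf_N\langle y_N,\mu\rangle\ge0\quad\text{for all }\mu\in C.\tag{4.2}$$

*Proof.* Let $\Phi$ be the smallest face of $B\cap\Delta$ that contains $\lambda$. It is relatively closed in $B\cap\Delta$ and has $\lambda$ in its relative interior [11, §18].

We have $\lambda\notin\operatorname{cl}(C\cap\Phi)$. Otherwise, take $\mu$ in the relative interior of $C\cap\Phi$. Then $[\mu,\lambda)\subset C$, and this segment can be prolonged beyond $\lambda$ inside $\Phi$. Definition 2 would give $\lambda\in C$.

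So there is $y$ with $|y|\le1$ that is non-negative on $C\cap\Phi$ and negative at $\lambda$. For $\mu\in\Delta$ put
$$\psi_N(\mu)=\min\{0,\ \langle y,\mu\rangle+N\operatorname{dist}(\mu,\Phi)\}.$$
Then $\psi_N\ge-1$. For each $\mu\in C\cap\Delta$ we have $\psi_N(\mu)=0$ for all large $N$.

Suppose that $\lambda\in B^N$. A convex combination of points of $B^N\cap\Delta$ that equals $\lambda$ uses only points of $\Phi$, and on $\Phi$ we have $\psi_N\le\langle y,\cdot\rangle$. Lemma 1 therefore gives $y_N$ with
$$\langle y_N,\cdot\rangle\ge\psi_N\ \text{ on }B^N\cap\Delta,\qquad \langle y_N,\lambda\rangle<\tfrac12\langle y,\lambda\rangle.$$
For the finitely many other $N$, put $y_N=0$. ∎

The next lemma uses the classical fact that a weak neighborhood of zero meets every sphere about zero in a subspace of large dimension. Configurations of this kind are treated systematically in [2].

**Lemma 5.** *Let $X$ be reflexive and infinite-dimensional, and let $\Gamma$ be a set with $|\Gamma|\le\operatorname{dens}X$. Then some weakly closed subset of $X$ is homeomorphic to $\mathbb N\times A\times Z$, where:*

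*(i) $A=\{0\}\cup\{a_\gamma:\gamma\in\Gamma\}$, and the points $a_\gamma$ are distinct, non-zero and isolated;*

*(ii) $Z$ is the disjoint union of a point $0$ and clopen sets $Z_{N,j}$, $N,j\in\mathbb N$;*

*(iii) for each $N_0$, the set $\{0\}\cup\bigcup_{N\ge N_0}\bigcup_jZ_{N,j}$ is open in $Z$;*

*(iv) for each neighborhood $U$ of $0$ in $Z$ there is $N_0$ such that $U$ meets $Z_{N,j}$ for all $N\ge N_0$ and all $j$.*

*Proof.* A reflexive space has a Markushevich basis [5]. This is a biorthogonal system $(u_i,u_i^*)_{i\in I}$ in which the $u_i$ have dense span and the $u_i^*$ separate points. We take $\|u_i\|=1$. Since $|I|\ge\operatorname{dens}X$, we can choose in $I$, all disjointly, an index $i_0$, indices $i(\gamma)$ for $\gamma\in\Gamma$, and sets $I_N$ with $|I_N|=N$.

Put $a_\gamma=u_{i(\gamma)}$. A weak accumulation point of these vectors is annihilated by every $u_i^*$, so it is $0$. Hence $A$ is weakly compact and satisfies (i).

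Let $E_N=\operatorname{span}\{u_i:i\in I_N\}$ and
$$Z_{N,j}=\{x\in E_N:\|x\|=N+j\},\qquad Z=\{0\}\cup\bigcup_{N,j}Z_{N,j}.$$
The set $\bigcup_NE_N$ is weakly closed. Indeed, it is defined by the equations $u_i^*(x)=0$ for $i\notin\bigcup I_N$, and $u_i^*(x)u_{i'}^*(x)=0$ for $i,i'$ in different sets $I_N$. Each $E_N\setminus\{0\}$ is relatively open in it and carries the norm topology. So $Z$ is weakly closed and satisfies (ii).

The complement in $Z$ of the set in (iii) is a closed subset of a finite-dimensional space, which proves (iii). Property (iv) holds because a weak neighborhood of zero contains a subspace of finite codimension.

Finally, $A+Z$ is a weakly closed subset of $\ker u_{i_0}^*$, since $A$ is compact. Addition $A\times Z\to A+Z$ is a continuous bijection, and its inverse is continuous, again because $A$ is compact. The required set is $\mathbb Nu_{i_0}+A+Z$. ∎

**Proposition 2.** *Let $X$ be reflexive and infinite-dimensional, and let $C_m\subset B_m$ be as in Definition 3(3). Suppose that the set $\Gamma=\Delta\cap\bigcup_m(B_m\setminus C_m)$ has cardinality at most $\operatorname{dens}X$. Then $\bigcap_mC_m\in\operatorname{Sc}(X,K)$.*

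*Proof.* Take the set of Lemma 5. It is enough to define $f$ on each clopen part $\{m\}\times A\times Z$ so that its cone of semicontinuity there is $C_m$. We fix $m$ and omit it from the notation.

Write $B$ as an increasing union of closed convex cones $B^N$. For each $N$ let $(t_{N,j})_j$ be dense in $(B^N)^*-e$. By Lemma 4 and density, for each $\lambda\in\Delta\cap(B\setminus C)$ there are indices $j(N,\lambda)$ such that the vectors $t_{N,j(N,\lambda)}$ satisfy (4.2).

Put $f(0,0)=-e$ and $f(a_\lambda,0)=0$ for $\lambda\in\Gamma$. For $z\in Z_{N,j}$ put $f(0,z)=t_{N,j}$ and
$$f(a_\lambda,z)=\begin{cases}t_{N,j},&\lambda\in B\setminus C\text{ and }j=j(N,\lambda),\\ t_{N,j}+|t_{N,j}|\,e,&\text{otherwise.}\end{cases}$$
The values in the second line belong to $\Lambda$. Let $\mu\in K$. There are three kinds of points to examine.

On $A\times Z_{N,j}$, the function $f_\mu$ depends only on the first coordinate. It is smallest at $0$, and all other points of $A$ are isolated. So $f_\mu$ is lsc on this clopen set.

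At $(0,0)$, the function $f_\mu$ is lsc if $\mu\in B$, by (iii). If $\mu\notin B$, then for every $N$ the bipolar theorem gives $j$ with $\langle t_{N,j}+e,\mu\rangle<-1$. By (iv), $f_\mu$ is then not lsc at $(0,0)$.

At $(a_\lambda,0)$, the function $f_\mu$ is lsc for every $\mu\in C$, by (i), (iii) and (4.2). If $\lambda\in B\setminus C$, then $f_\lambda$ is not lsc there, by (iv) and (4.2).

Thus $f_\mu$ is lsc exactly when $\mu\in C$. ∎

**Proposition 3.** *If $X$ is not reflexive, then $\mathcal C_{\rm S}(K)\subset\operatorname{Sc}(X,K)$.*

*Proof.* A bounded set that is bounded away from $0$ and is not relatively weakly compact contains a basic sequence [1, Theorem 1.5.6]. Apply this to $\{x:x^*(x)=1,\ \|x\|\le2\}$, where $\|x^*\|=1$. Index the resulting sequence as $u_{k,j}$, with $k\in\mathbb N$ and $j\in J=\mathbb Z\setminus\{0\}$. Put
$$X_\partial=\Big\{\sum_k2^{-k}u_{k,\alpha_k}:\ \alpha\in J^{\mathbb N}\Big\}.$$
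Within the closed span of the sequence, this set is defined by three conditions: the $(k,j)$-th coefficient is $0$ or $2^{-k}$; for each $k$ at most one coefficient is non-zero; and $x^*(x)=1$. So $X_\partial$ is weakly closed. Its parametrization is norm continuous and has a weakly continuous inverse. We may therefore identify $(X_\partial,\sigma)$ with $J^{\mathbb N}$.

Let $C$ be given by (2.2), and let $(y_{s,j})_{j\in\mathbb N}$ be dense in $C_s^*$. Put $f(\alpha)=0$ for $\alpha\in\mathbb N^{\mathbb N}$. Any other $\alpha$ begins with a unique word $(s,-j)$, where $s$ is a possibly empty word over $\mathbb N$ and $j\in\mathbb N$. For such $\alpha$ put $f(\alpha)=y_{s,j}$. Then $f$ is locally constant off $\mathbb N^{\mathbb N}$.

Let $\alpha\in\mathbb N^{\mathbb N}$ and $\lambda\in K$. If $\lambda\in C_s$ for an initial word $s$ of $\alpha$, then $f_\lambda\ge0$ on all sequences beginning with $s$, so $f_\lambda$ is lsc at $\alpha$. Otherwise, for every initial word $s$ there is $j$ with $\langle y_{s,j},\lambda\rangle<-1$, so $f_\lambda$ is not lsc at $\alpha$. Hence $K_f^\sigma=C$. ∎

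These propositions combine to give the main result.

**Theorem 2.** *Let $V=\mathbb R^n$.*

*(a) If $X$ is separable, reflexive and infinite-dimensional, then $\operatorname{Sc}(X,K)=\mathcal C_\delta(K)$.*

*(b) If $X$ is separable and not reflexive, then $\operatorname{Sc}(X,K)=\mathcal C_{\rm S}(K)$.*

*(c) If $X$ is reflexive and $\operatorname{dens}X\ge\mathfrak c$, then $\operatorname{Sc}(X,K)=\mathcal C_{\rm seg}(K)$.*

*Proof.* Proposition 1 gives the inclusions from left to right. The converse in (a) is Proposition 2 with $C_m=B_m$, so that $\Gamma=\emptyset$. In (b) it is Proposition 3. In (c) it is Proposition 2, since $|\Gamma|\le\mathfrak c$. ∎

## 5. Borel properties of the cones of semicontinuity

For three criteria the classes of Definition 3 have purely topological descriptions.

**Proposition 4.** *Let $V=\mathbb R^n$ with $n\le3$, and let $C\subset K$ be a convex cone. Then:*

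*(a) $C\in\mathcal C_{\rm seg}(K)$;*

*(b) $C\in\mathcal C_{\rm S}(K)$ if and only if $C$ is coanalytic;*

*(c) $C\in\mathcal C_\delta(K)$ if and only if $C$ is $F_{\sigma\delta}$, and in that case $C$ has the form (2.1).*

*Proof.* Necessity in (b) and (c) is immediate from the definitions. For the remaining assertions we may assume that $S=C\cap\Delta$ is non-empty, since the constant sequence $-e$ gives $\{0\}$ in (2.1). Put $D=\operatorname{cl}S$ and $\Gamma=\operatorname{ext}D\setminus S$. Since $\dim D\le2$, the set $\operatorname{ext}D$ is compact and $D$ has at most countably many edges.

Call a sequence $(y_k)$ *admissible* if $\liminf_k\langle y_k,\mu\rangle\ge0$ for all $\mu\in S$. Say that it *excludes* the points where this lower limit is negative.

Countably many constant admissible sequences exclude $\Delta\setminus D$, and the relative interior of $D$ lies in $S$. Suppose that $\dim D=2$, and let $L=\{\mu\in D:\langle w,\mu\rangle=0\}$ be an edge, with $w$ non-negative on $D$. Since $S\cap L$ is convex, $L\setminus S$ is a countable union of sets $\{\mu\in L:\langle v,\mu\rangle\le0\}$ with $v$ positive on $S\cap L$. Such a set is excluded by the admissible sequence $k^2w+kv-e$.

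It follows that $C=C'\cap C''$, where $C'$ has the form (2.1) and $C''$ is the cone over $D\setminus\Gamma$. By Proposition 1(a), $C'\in\mathcal C_\delta(K)$.

(a) The cone $C''$ is obtained from the cone over $D$ by deleting extreme rays. So it is segmentally closed in that cone.

(b) If $C$ is coanalytic and $\Gamma\neq\emptyset$, then $\Gamma$ is the image of a continuous mapping $\pi$ on $\mathbb N^{\mathbb N}$. For $s\ne\emptyset$, let $C_s$ be the convex cone generated by the points of $D$ at distance at least $1/|s|$ from $\pi(N_s)$. Since $\pi(\alpha)$ is extreme, the union of these cones along $\alpha$ is the cone over $D\setminus\{\pi(\alpha)\}$. Hence $C''\in\mathcal C_{\rm S}(K)$. If $\Gamma=\emptyset$, then $C''$ is closed and the same conclusion holds.

(c) Write $S=\bigcap_m\bigcup_NF_{m,N}$, with non-empty closed sets $F_{m,N}\subset D$ increasing in $N$. Let $h:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[1,2]$ and to $0$ off $[1/2,4]$. Enumerate the functions
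$$m^{-1}h\big(2^j\operatorname{dist}(\cdot,F_{m,N})\big),\qquad m,N\in\mathbb N,\ j\in\mathbb Z,$$
as a sequence $\psi_k$. For $\mu\in D$ we have $\psi_k(\mu)\to0$ exactly when $\mu\in S$.

Apply Lemma 1 to $-\psi_k$ at each extreme point of $D$, and use compactness. We obtain a finite set of vectors $y$ such that $\langle y,\cdot\rangle\ge-\psi_k$ on $D$, and $\min_y\langle y,\cdot\rangle<-\psi_k+1/k$ on $\operatorname{ext}D$. Listing these finite sets one after another gives an admissible sequence that excludes $\Gamma$. So $C$ has the form (2.1), and $C\in\mathcal C_\delta(K)$. ∎

Assertions (a) and (c) fail for every $n\ge4$.

**Example 3.** Let $P$ be a Borel subset of the unit circle $\mathbb T$ that is not $G_{\delta\sigma}$. Let $\Omega=\{p\in\mathbb R^2:|p|<1\}\times(-2,2)$, and embed its closure affinely in $\Delta$.

Every Borel set is an injective continuous image of a closed subset of the irrationals [8, Theorem 13.7]. Taking graphs, we find $G_\delta$ sets $H^+\subset\mathbb T\times(1,2)$ and $H^-\subset\mathbb T\times(-2,-1)$ that project bijectively onto $P$ and $\mathbb T\setminus P$. The set $S=\Omega\cup H^+\cup H^-$ is convex and $G_\delta$. If it were the intersection of convex $F_\sigma$ sets $S_m$, then
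$$P=\bigcup_m\{p\in\mathbb T:\ (p,0)\notin S_m,\ \ S_m\cap(\{p\}\times[1,2])\ne\emptyset\}$$
would be $G_{\delta\sigma}$. So the cone over $S$ is a convex $G_\delta$ cone outside $\mathcal C_\delta(K)$.

Next consider the Borel convex cone over
$$\Omega\cup(P\times(0,1))\cup((\mathbb T\setminus P)\times(-1,0)).$$
Suppose that it has a representation as in Definition 3(3). For $p\in P$, choose $m$ with $(p,0)\notin C_m$. By segmental closedness, $B_m$ misses $\{p\}\times(-1,0)$. For $p\notin P$, every $B_m$ meets that segment. Again $P$ would be $G_{\delta\sigma}$. So this cone is not a cone of semicontinuity over any reflexive space.

In the next theorem $V$ may be infinite-dimensional.

**Theorem 3.** *Let $\dim V\ge3$. All cones in $\operatorname{Sc}(X,K)$ are Borel if and only if $V$ is finite-dimensional and $X$ is separable and reflexive. In that case they are all $F_{\sigma\delta}$.*

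*Proof.* Sufficiency and the last assertion follow from Proposition 1(a).

Let $3\le\dim V<\infty$. Take a closed disc in $\Delta$, remove a subset $\Gamma$ of its boundary circle, and let $C$ be the cone over what remains.

If $X$ is not reflexive, take $\Gamma$ analytic and not Borel. Proposition 4(b), applied in the span of the disc, and Proposition 3 give $C\in\operatorname{Sc}(X,K)$.

If $X$ is reflexive and not separable, take for $\Gamma$ a subset of cardinality $\aleph_1$ of a Bernstein set. It is uncountable and has no non-empty perfect subset, so it is not Borel. Proposition 2 gives $C\in\operatorname{Sc}(X,K)$.

Now let $\dim V=\infty$. Choose linearly independent $\kappa_0,\kappa_1,\ldots\in K$. Rescaling them one at a time, we can choose $y_i\in Y$ such that $\|\kappa_j\|\le4^{-j}$ and
$$\langle y_i,\kappa_j\rangle=0\ \ (j<i),\qquad\langle y_i,\kappa_i\rangle=1,\qquad|\langle y_i,\kappa_j\rangle|\le4^{-j}\ \ (j>i).$$
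Identify a segment of $X$ with $[0,1]$, and enumerate its rationals as $q_1,q_2,\dots$. Put $f(q_i)=-y_i-4^{-i}y_0$, and $f=0$ elsewhere.

For $I\subset\mathbb N$ let $\lambda_I=\kappa_0+\sum_{j\in I}\kappa_j\in K$. Then
$$f_{\lambda_I}(q_i)=-\mathbf 1_I(i)-\delta_i,\qquad 0<\delta_i<2\cdot4^{-i}.$$
Hence $f_{\lambda_I}$ is lsc exactly when $Q_I=\{q_i:i\in I\}$ is compact.

The mapping $I\mapsto\lambda_I$ is continuous on $2^{\mathbb N}$, and $I\mapsto\operatorname{cl}Q_I$ is a Borel mapping into the hyperspace of $[0,1]$. If $K_f^\sigma$ were Borel, the compact subsets of $\mathbb Q\cap[0,1]$ would form an analytic set. By a theorem of Hurewicz they do not [8, §§27.B, 33.B]. ∎

## 6. Sequential semicontinuity and an additional obstruction

**Remark 1.** The mappings constructed for Theorem 2(a) are weakly continuous on bounded sets. Thus that assertion is unchanged if only $(\Lambda,\sigma\times\tau)$-lsc mappings are admitted. It also follows that the construction depends on unbounded nets, so sequences have to be considered separately.

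Let $V=\mathbb R^n$, and let $K_f^{\rm seq}$ be the cone of $\lambda\in K$ for which $f_\lambda$ is weakly sequentially lsc. Suppose that $X$ is separable and reflexive. Then $K_f^{\rm seq}$ is the intersection of the cones of semicontinuity of the restrictions of $f$ to the compact metrizable sets $X_\partial\cap kB_X$. It coincides with $K_f^\sigma$ when $X_\partial$ is bounded or $X$ is finite-dimensional.

By Proposition 1(a), $K_f^{\rm seq}\in\mathcal C_\delta(K)$. For $n\le3$, Proposition 4(c) shows that the cones $K_f^{\rm seq}$ are exactly the convex $F_{\sigma\delta}$ subcones of $K$. In higher dimensions even an $F_\sigma$ cone can be missed.

**Theorem 4.** *Let $V=\mathbb R^n$ with $n\ge6$. There is a convex $F_\sigma$ cone $C\subset K$ such that $C\ne K_f^{\rm seq}$ for every mapping $f$ on a weakly closed subset of a separable reflexive space.*

*Proof.* An injective linear map takes the cone of positive semidefinite symmetric $3\times3$ matrices into $K$. Composing $f$ with the adjoint of this map, we may assume that $K$ is that cone. The proof has four steps.

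**Step 1. The cone.** Let $P\subset\mathbb R$ be a Cantor set that is linearly independent over $\mathbb Q$ [8, §19.A], and let $G$ be its rational span. Let $G_k$ be the set of sums of at most $k$ terms $rp$, with $p\in P$ and $r$ among the first $k$ rationals. The sets $G_k$ are compact and increase to $G$.

Consider the two orthogonal pairs $\{(1,0),(0,1)\}$ and $\{(1,1),(1,-1)\}$. For one of these four vectors $\xi$ and for $z\in\mathbb R^2$, put
$$q_\xi(z)=\frac1{|\xi|^2}\begin{pmatrix}\xi\\ \xi\cdot z\end{pmatrix}\begin{pmatrix}\xi\\ \xi\cdot z\end{pmatrix}^{T},\qquad M(z)=\begin{pmatrix}I_2&z\\ z^T&|z|^2\end{pmatrix}.$$
Let $\pi_\xi$ be the orthogonal projection onto $\mathbb R\xi$. For either pair $\{\xi,\eta\}$, direct computation gives
$$q_\xi(z)+q_\eta(z')=M(\pi_\xi z+\pi_\eta z').\tag{6.1}$$

Let $C$ be the convex cone generated by all the matrices $q_\xi(z)$ with $z\in G^2$. It is $F_\sigma$ and spans the symmetric matrices. Moreover,
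$$M(z)\in C\iff z\in G^2.\tag{6.2}$$
The implication from right to left follows from (6.1). Conversely, let $M(z)$ be a positive combination of generators $q_\xi(z')$. Since $M(z)$ annihilates $(z,-1)$, so does each of these generators. Thus $\xi\cdot z=\xi\cdot z'\in G$. The upper left block has rank two, so two different vectors $\xi$ occur, and $z\in G^2$.

**Step 2. Blocks.** A *block of length $r$* is a set
$$Q=P_1\zeta_1+\dots+P_r\zeta_r\subset G^2,$$
where the $P_i$ are pairwise disjoint non-empty clopen subsets of $P$, and $\zeta_i\in\mathbb Q^2\setminus\{0\}$. We also require that one of the two pairs contains a vector parallel to each $\zeta_i$. By linear independence, a block of length greater than $2k$ misses $G_k^2$.

Let $\{\xi,\eta\}$ be the other pair, and let $W$ be a non-empty relatively open subset of $Q$. Then $\pi_\xi W+\pi_\eta W$ contains a block of length $2r$. To see this, choose disjoint non-empty clopen sets $P_i',P_i''\subset P_i$ such that $\sum P_i'\zeta_i$ and $\sum P_i''\zeta_i$ lie in $W$. The vectors $\pi_\xi\zeta_i$ and $\pi_\eta\zeta_i$ are rational and non-zero, so
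$$\sum_iP_i'\,\pi_\xi\zeta_i+\sum_iP_i''\,\pi_\eta\zeta_i$$
is such a block.

**Step 3. An inductive construction.** Suppose that $C=K_f^{\rm seq}$. Apply Lemma 3 to the restrictions of $f$ to the sets $X_\partial\cap kB_X$. We obtain non-empty weakly compact sets $F_1,F_2,\ldots\subset X_\partial$ such that each $x\in X_\partial$ lies in sets $F_i$ with $\operatorname{diam}f(F_i)$ arbitrarily small. Choose radii $R_k\uparrow\infty$ such that $X_k=X_\partial\cap R_kB_X$ contains $F_1,\dots,F_k$.

Start with a block $Q_0$ of length $4$ in the interior of a closed disc $O_0$. For $k\ge1$ we construct a point $z_k\in Q_{k-1}$, a closed disc $O_k$ centered at $z_k$, a block $Q_k$ of length $2^{k+2}$, and a weakly continuous function $\varphi_k$ on $X_k$, such that:

(i) $Q_k\subset\operatorname{int}O_k$, $\ O_k\subset O_{k-1}\setminus G_k^2$, and $\operatorname{diam}O_k\le1/k$;

(ii) $f_{M(z)}>\varphi_i$ on $X_i$ for all $z\in Q_k$ and $i\le k$;

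(iii) $\varphi_k\ge\min_{F_i}f_{M(z_k)}-2/k$ on $F_i$ for all $i\le k$.

Assume that stage $k-1$ is complete, and let $\{\xi,\eta\}$ be the pair not used by $Q_{k-1}$. Let $\Psi$ be a countable uniformly dense set of weakly continuous functions on $X_k$. For $\theta\in\{\xi,\eta\}$ and $\psi\in\Psi$, the set
$$H(\theta,\psi)=\{z\in Q_{k-1}:\ f_{q_\theta(z)}\ge\psi\text{ on }X_k\}$$
is closed. By the Baire theorem there is $z_k\in Q_{k-1}$ that lies on the relative boundary of none of these sets.

The functions $f_{q_\xi(z_k)}$ and $f_{q_\eta(z_k)}$ are lsc on the compact metrizable set $X_k$. So they are pointwise limits of increasing sequences from $\Psi$. Their sum is $f_{M(z_k)}$. By compactness and (ii) at stage $k-1$, sufficiently late terms $\psi,\chi$ of these sequences satisfy
$$\psi+\chi>\varphi_i\ \text{ on }X_i\ \ (i<k),\qquad \psi+\chi>\min_{F_i}f_{M(z_k)}-1/k\ \text{ on }F_i\ \ (i\le k).$$
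Put $\varphi_k=\psi+\chi-1/k$. This gives (iii).

By the choice of $z_k$, a relatively open neighborhood $W$ of $z_k$ in $Q_{k-1}$ lies in $H(\xi,\psi)\cap H(\eta,\chi)$. By (6.1),
$$f_{M(z)}\ge\psi+\chi\ \text{ on }X_k\quad\text{for all }z\in\pi_\xi W+\pi_\eta W.$$
The length of $Q_{k-1}$ is $2^{k+1}>2k$, so $z_k\notin G_k^2$. Choose a closed disc $O_k\subset O_{k-1}\setminus G_k^2$ about $z_k$ of diameter at most $1/k$. Shrink $W$ so that $\pi_\xi W+\pi_\eta W\subset\operatorname{int}O_k$. Step 2 provides a block $Q_k$ of doubled length inside $\pi_\xi W+\pi_\eta W$, and (i) and (ii) hold.

**Step 4. The limit.** By (i), the points $z_k$ converge to a point $z\notin G^2$. Passing to the limit in (ii) gives $f_{M(z)}\ge\varphi_i$ on $X_i$ for every $i$. For $x\in F_i$, property (iii) gives
$$\liminf_k\varphi_k(x)\ge f_{M(z)}(x)-|M(z)|\operatorname{diam}f(F_i).$$
By the choice of the sets $F_i$, it follows that $f_{M(z)}=\sup_{k\ge j}\varphi_k$ on each $X_j$. So $f_{M(z)}$ is lsc on every $X_j$, and $M(z)\in K_f^{\rm seq}=C$. This contradicts (6.2). ∎

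**Corollary 1.** *Let $V=\mathbb R^n$ with $n\ge6$. Then $\operatorname{Sc}(X,K)=\mathcal C_\delta(K)$ if and only if $X$ is separable, reflexive and infinite-dimensional.*

*Proof.* Sufficiency is Theorem 2(a). If equality holds, then $X$ is separable and reflexive by Theorem 3, and infinite-dimensional by Theorem 4. ∎
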